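# The Cost of Adaptivity for the Meyerson Sketch Survives Repetition

Claude

*Autonomous unpublished manuscript*

## Abstract

The Meyerson sketch opens a facility at each arriving point with probability proportional to its distance from the facilities already open. Cohen, Gribelyuk, Manurangsi and Stemmer showed that a generator that watches the sketch can change its expected cost by a factor $\Theta(\log\Delta/\log\log\Delta)$, relative to an oblivious replay on the same stream, where $\Delta$ is the aspect ratio. Their attacks steer one execution and leave any independent execution untouched. We ask whether the gap disappears when the sketch is run in $m$ independent copies.

In general metrics it does not, however large $m$ is. For every $m$ and all large $\Delta$, we construct a finite metric of aspect ratio at most $\Delta$ on which a generator inflates, or deflates, all $m$ copies at once by the full factor $\Omega(\log\Delta/\log\log\Delta)$, with high probability. The generator needs to see only the total number of open facilities, or only the copy that currently has the fewest. In Euclidean spaces of unbounded dimension, a gap of $(\log\Delta)^{\Omega(1)}$ persists for every $m$.

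Repetition does work on ultrametrics. With $s$ distinct distances and at most $2^s$ points, the worst-case gap of the average copy is $\min\{s,\,1+s^2/m\}$, up to factors polylogarithmic in $s$. The upper bound rests on a law of large numbers for Markov chains whose transitions are chosen by an observer of all the chains.

## 1 Introduction

In online facility location, each arriving point of a metric space must either become a facility (a *center*) at price $f$, or be routed to an existing center at a cost equal to the distance. A run with $K$ centers and routing cost $Q$ has total cost $C=fK+Q$. The sketch of Meyerson [Mey01] keeps only its center set $S$, and opens an arriving point $x$ with probability $\min\{1,d(x,S)/f\}$. On a fixed stream of $n$ points it attains the optimal competitive ratio $\Theta(\log n/\log\log n)$ [Fot08].

### 1.1 The Replay Benchmark

If the centers are published, later points may depend on the sketch's coins. Cohen, Gribelyuk, Manurangsi and Stemmer [CGMS26] measure this effect with an *oblivious replay*, a second execution on the realized stream with fresh coins. They prove that the expected costs of the two executions differ by at most a factor $O(\log\Delta/\log\log\Delta)$. Here $\Delta$ is the ratio of the largest to the smallest nonzero distance in the stream. They also give attacks on the line that attain this factor in each direction.

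### 1.2 Repetition under Adaptive Inputs

The usual protection against an unlucky execution is to run several. For example, the streaming $k$-median algorithm of Charikar, O'Callaghan and Panigrahy [COP03] runs logarithmically many Meyerson sketches in parallel and keeps the best.

Repetition also defeats the attacks of [CGMS26]. Those attacks react to one copy, so every other copy is distributed as a replay. The cheaper of two copies is then not inflated in expectation, and the average of $\log\Delta$ copies is off by only a constant factor.

Ensembles of other sketches have been attacked by learning their persistent randomness [CLN+22, AC24], but the Meyerson sketch has none. Its opening probabilities are also determined by distances to balls, and sampling with fresh coins is robust for range families of bounded complexity [BY20, ABD+21]. This leads to the following question.

**Question 1.** *Does independent repetition remove the cost of adaptivity? How many copies of the Meyerson sketch are needed before a generator can no longer separate the ensemble from a replay?*

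To our knowledge, this question has not been considered before.

### 1.3 Overview of the Model and Results

We run $m$ independent copies on one adaptively generated stream. Copy $i$ has center count $K^i$ and total cost $C^i$, and $\bar K$ is the average count. The replay has $K^{\mathsf O}$ and $C^{\mathsf O}$. The *inflation gap* is the supremum of $\mathbb E[\bar K]/\mathbb E[K^{\mathsf O}]$ over generators, and the *deflation gap* is the supremum of the reciprocal. The gaps for total cost are within a factor of two of these.

#### 1.3.1 General metrics

The upper bound of [CGMS26] applies to each copy. Our main result is that no number of copies improves it by more than a constant factor.

**Theorem 1.1** (informal; see Theorems 5.1 and 5.6). *Let $\Delta$ be sufficiently large, $m\ge1$ and $\delta>0$. There are a finite metric space of aspect ratio at most $\Delta$, depending on these parameters, and two deterministic generators that achieve, respectively,*
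$$
\min_i C^i\ \ge\ \Omega\Big(\frac{\log\Delta}{\log\log\Delta}\Big)\,C^{\mathsf O}
\qquad\text{and}\qquad
C^{\mathsf O}\ \ge\ \Omega\Big(\frac{\log\Delta}{\log\log\Delta}\Big)\max_i C^i
$$
*with probability at least $1-\delta$. The same holds for center counts. It suffices for the generator to see the total number of centers, or alternatively the index and centers of the copy that currently has the fewest. Both gaps over general metrics are $\Theta(\log\Delta/\log\log\Delta)$ for every $m$.*

The implied constants are absolute. Averaging, taking a median and keeping the best copy therefore all fail.

#### 1.3.2 Ultrametrics

On ultrametrics, we determine the number of copies needed up to polylogarithmic factors.

**Theorem 1.2** (see Theorems 4.1 and 6.1). *Consider ultrametrics with at most $s$ distinct distances and at most $2^s$ points, for large $s$, and generators that see all copies. Each of the two gaps lies between*
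$$
\Omega\Big(\min\Big\{s,\ 1+\frac{s^2}{m\log^2 s}\Big\}\Big)
\qquad\text{and}\qquad
O\Big(\min\Big\{s,\ 1+\frac{s^2\log^2 s}{m}\Big\}\Big).
$$
*Moreover, $m=\widetilde O(s^2/\varepsilon^2)$ copies bring both center-count gaps down to $1+\varepsilon$.*

Consider, for instance, hierarchically separated trees with $\Delta^{O(1)}$ leaves, whose distinct distances differ by factors of at least two. There, $\widetilde\Theta(\log^2\Delta)$ copies are necessary and sufficient for a constant gap.

#### 1.3.3 Euclidean spaces

The unbounded gap is not confined to synthetic metrics.

**Proposition 1.3** (informal; see Proposition 6.2). *For every $m$, in Euclidean space of dimension depending on $m$ and $\Delta$, both gaps are $\Omega\big((\log\Delta/\log\log\Delta)^{1-1/\sqrt2}\big)$. For squared Euclidean distance, as used in $k$-means, the exponent is $1/2$.*

### 1.4 Technical Overview

**The ensemble attack (Theorem 1.1).** The generator cannot condition on a coincidence among all $m$ copies, since that would be too rare to pay for. Instead it makes every run determine for itself whether it is being watched.

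- **Tags.** The generator presents many equidistant points, and each run opens one of them, its *tag*. The replay's tag is almost surely not the tag of any copy.
- **A weak test.** The next point is closer to the copies' tags than to the other candidates. Its distances to them differ by only a factor of two, as the triangle inequality limits the contrast. This is enough for a coin that shows heads with probability at least $0.53$ in each copy and at most $0.49$ in the replay.
- **Counting inside the sketch.** The generator cannot see the replay's outcomes, so it cannot tally them. However, the distance from a run's centers to a fixed target can serve as the state of an automaton. We make each run take a majority vote over $O(\log R)$ tests, using $O(\log^2R)$ distance scales.
- **Payout.** Depending on its vote, a run then opens about $R^2$ or about $R$ centers. This stage uses $R$ instances of the geometric extraction sequence of [CGMS26], arranged within $O(R)$ scales, and it absorbs the cost of the vote.

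Consecutive scales differ by a factor $\mathrm{poly}(R)$, so $\Delta=R^{O(R)}$. The number of copies affects the ratio of price to diameter, but not the aspect ratio.

**The ultrametric guarantee (Theorem 1.2).** In an ultrametric, the distance from a fixed location to the centers is a Markov chain with about $s$ states. The generator chooses its transition matrices after looking at all $m$ chains. We show that the squared Hellinger distance between the empirical law and the replay's law is controlled by the *log-determinant* of the product of these matrices. After a harmless truncation, this quantity is $\widetilde O(s)$ however long the stream is.

The proof uses the method of mixtures [Rob70], with a Gamma integral like the one in [KT81]. The additional step is to transport the mixed test functions by the inverse transition matrices. Finite-state hypothesis testing, which underlies the attack, goes back at least to [HC70].

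**Roadmap.** Section 2 defines the model and Section 3 collects the facts we cite. Section 4 proves the ultrametric guarantee. Section 5 gives the attack in general metrics, and Section 6 gives the ultrametric and Euclidean attacks. Section 7 lists open problems.

## 2 The Model

We rescale distances so that $f=1$, and set $d(x,\emptyset)=\infty$.

**Runs.** A *run* is one of the $m$ copies or the replay $\mathsf O$. Each run has its own i.i.d. uniform coins $U_t\in[0,1]$. It opens $x_t$ if and only if $U_t\le\min\{1,d(x_t,S_{t-1})\}$. A run *holds* a location once it has opened it. The symbols $K$ and $C$ denote values at the end of the stream.

**Generators.** A generator chooses $x_t$, or halts, as a function of private randomness and the earlier outcomes of the copies. It never sees the replay. It presents at least one point and halts almost surely. We distinguish three views of the copies:

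- the *full view* shows all center sets;
- the *count view* shows only $\sum_i|S^i_t|$ after each step;
- the *leader view* shows the index and center set of the *leader*, the copy with the fewest centers, with ties going to the smallest index.

A quantity at step $t$ is *predictable* if it is determined by the private randomness and the coins of all runs before step $t$.

## 3 Costs, Counts, and Ville's Inequality

The next two facts are stated in [CGMS26] for one adaptive run and its replay. They apply to each copy, by treating the other copies' coins as private randomness of the generator.

**Fact 3.1** ([CGMS26, Section 3]). *Let $o_t$ and $a_t$ be a run's opening indicator and opening probability. For every predictable $g_t\in[0,1]$, we have $\mathbb E\sum_t o_tg_t=\mathbb E\sum_t a_tg_t$. Moreover, $\mathbb E[K]\le\mathbb E[C]\le2\,\mathbb E[K]$. This holds for metrics and for squared Euclidean distance.*

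**Fact 3.2** ([CGMS26, Section 4]). *On streams of aspect ratio at most $\Delta$, each of $\mathbb E[K^i]$ and $\mathbb E[K^{\mathsf O}]$ is at most $O(\log\Delta/\log\log\Delta)$ times the other.*

**Fact 3.3** (Ville [Vil39]). *A nonnegative supermartingale $(Z_t)$ with deterministic $Z_0>0$ satisfies $\Pr[\exists t: Z_t\ge Z_0/\delta]\le\delta$.*

For distributions on a finite set, write $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. This is a metric. It satisfies $h(\mu,\nu)^2\le\|\mu-\nu\|_1$, and $|\sqrt{\mu(A)}-\sqrt{\nu(A)}|\le h(\mu,\nu)$ for every set $A$.

## 4 Robustness Guarantees on Ultrametrics

Let $(\mathcal M,d)$ be a finite ultrametric, meaning that $d(x,z)\le\max\{d(x,y),d(y,z)\}$. Let $1=q_0>q_1>\dots>q_s=0$ list the values of $\min\{1,d\}$ together with $1$. Put
$$
H=\ln(ems),\qquad \xi=\frac{sH\,(sH+\ln|\mathcal M|)}{m}.
$$

**Theorem 4.1** (Robustness of the average). *For every generator with the full view,*
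$$
\big|\mathbb E[\bar K]-\mathbb E[K^{\mathsf O}]\big|\ \le\ O\big(\sqrt\xi+\xi\big)\cdot\min\big\{\mathbb E[\bar K],\mathbb E[K^{\mathsf O}]\big\}.
$$
*Moreover, each of the two expectations is at most $6s$ times the other.*

This gives the upper bounds of Theorem 1.2. Indeed, when $|\mathcal M|\le2^s$, we have $\xi=O(s^2\log^2s/m)$ for $m\le s^3$ and $\xi=O(1)$ for larger $m$.

### 4.1 The Determinant Lemma

**Lemma 4.2** (Determinant lemma). *Let $X^1,\dots,X^m$ be adapted processes on $k$ states, all starting at the same fixed state. Let $P_t$ be predictable stochastic matrices such that, given the past, the $X^i_t$ are independent with laws $P_t(X^i_{t-1},\cdot)$. Suppose that $\det(P_1\cdots P_t)\ge e^{-D}$ always.*

*Let $\mu_t$ be the empirical law of $X^1_t,\dots,X^m_t$, and let $\nu_t=\mu_0P_1\cdots P_t$. Then with probability at least $1-\delta$, for all $t$,*
$$
m\,h(\mu_t,\nu_t)^2\le2\big(D+k\ln(m+k)+2k+\ln(1/\delta)\big).
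$$

*Proof.* Write $A_t=P_1\cdots P_t$. For a fixed $\psi\in\mathbb R^k$, the vector $\varphi_t=A_t^{-1}\psi$ is predictable and satisfies $P_t\varphi_t=\varphi_{t-1}$. Define
$$
Y_t(\psi)=\mathbf 1\{\varphi_t\ge0\}\prod_{i=1}^m\varphi_t(X^i_t).
$$
If $\varphi_t\ge0$, then $\varphi_{t-1}\ge0$, and the conditional expectation of the product is $\prod_i\varphi_{t-1}(X^i_{t-1})$. Hence $Y_t(\psi)$ is a nonnegative supermartingale.

Let $b_0=m\mu_0+(1,\dots,1)$. By Tonelli's theorem,
$$
Z_t=\int_{\mathbb R^k}Y_t(\psi)\,e^{-\langle b_0,\psi\rangle}\,d\psi
$$
is also a nonnegative supermartingale.

Put $n_\ell=m\mu_t(\ell)$ and $b_t=b_0A_t$. The entries of $b_t$ are positive, because $A_t$ is nonnegative and invertible. They sum to $m+k$, and $\|b_t-m\nu_t\|_1=k$. Substituting $\psi=A_t\varphi$ gives
$$
Z_t=\det A_t\cdot\prod_\ell\frac{n_\ell!}{b_t(\ell)^{n_\ell+1}},
\qquad
Z_0=\frac{m!}{(m+1)^{m+1}}\le e^{-m}.
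$$
By Fact 3.3, with probability at least $1-\delta$ we have $Z_t\le e^{-m}/\delta$ for all $t$. Using $n!\ge(n/e)^n$, this yields
$$
\sum_\ell n_\ell\ln\frac{n_\ell}{b_t(\ell)}\le D+k\ln(m+k)+\ln\frac1\delta .
$$
Since $(\sqrt n-\sqrt b)^2\le n\ln(n/b)-n+b$, the quantity $\|\sqrt{m\mu_t}-\sqrt{b_t}\|_2^2$ exceeds the right-hand side by at most $k$. Also $\|\sqrt{b_t}-\sqrt{m\nu_t}\|_2^2\le k$. The triangle inequality completes the proof. ∎

### 4.2 Tracking Empty Balls

For $1\le j\le s$, a *$j$-ball* is an equivalence class of the relation $d\le q_j$. We treat balls with different $j$ as distinct, so there are at most $s|\mathcal M|$ balls. A ball is *empty* in a run if the run holds none of its points.

Let $\bar e_t(v)$ be the fraction of copies in which ball $v$ is empty after step $t$. Let $e_t(v)$ be the probability, given the stream, that it is empty in the replay.

**Lemma 4.3.** *For some $\gamma=\Theta\big((sH+\ln|\mathcal M|)/m\big)$ with $\gamma\ge1/m$, the following holds with probability at least $1-1/(m|\mathcal M|)$:*
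$$
\big|\sqrt{\bar e_t(v)}-\sqrt{e_t(v)}\big|\le\sqrt\gamma\qquad\text{for all }v\text{ and }t.
$$

*Proof.* Fix $x\in\mathcal M$. Say that a run is in *state* $\ell$ if $\min\{1,d(x,S)\}=q_\ell$. The $j$-ball containing $x$ is empty exactly when $\ell<j$.

Define $j_t$ by $\min\{1,d(x,x_t)\}=q_{j_t}$, with $j_t=0$ after halting. If $\ell\ge j_t$, step $t$ cannot change the state. If $\ell<j_t$, the ultrametric inequality shows that the opening probability of $x_t$ is exactly $q_\ell$. So the run moves from $\ell$ to $j_t$ precisely when $\ell<j_t$ and $U_t\le q_\ell$.

*Truncation.* For $\ell<s$, define $q'_{\ell,t}=0$ if $j_t\le\ell$. Otherwise let $q'_{\ell,t}$ be the largest number at most $q_\ell$ for which
$$
\pi_{\ell,t}:=\prod_{u\le t}(1-q'_{\ell,u})\ \ge\ e^{-H}.
$$
A run's *truncated chain* uses the same coins, with $q'_{\ell,t}$ in place of $q_\ell$. Its transition matrices are predictable and triangular, and their product has determinant $\prod_{\ell<s}\pi_{\ell,t}\ge e^{-sH}$. Thus Lemma 4.2 applies to the truncated chains with $k=s+1$ and $D=sH$.

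*Few runs notice the truncation.* For a given run, consider the mean-one martingale
$$
W_{\ell,t}=\prod_{u\le t}\frac{\mathbf 1\{U_u>q'_{\ell,u}\}}{1-q'_{\ell,u}}.
$$
Suppose the run's two chains first differ at step $t$, from a common state $\ell$. Then $q'_{\ell,t}<U_t\le q_\ell$, so $\pi_{\ell,t}=e^{-H}$.

At each earlier step $u$ with $j_u>\ell$, the run was in a state $\ell'\le\ell$ and did not move. Hence $U_u>q_{\ell'}\ge q'_{\ell,u}$. It follows that, almost surely, $W_{\ell,t}=e^H$, and this value never changes afterwards.

A product of such martingales over distinct copies is again a martingale. By Fact 3.3 and a union bound, the probability that at least $a$ copies ever differ from their truncated chains is at most $(ms)^ae^{-aH}=e^{-a}$. Given the stream, the replay differs from its truncated chain with probability at most $se^{-H}\le1/m$.

*Conclusion.* Apply Lemma 4.2 with $\delta=1/(2m|\mathcal M|^2)$, and take $a=\lceil\ln(1/\delta)\rceil$. Except with probability $2\delta$, the triangle inequality for $h$ bounds the squared Hellinger distance between the true empirical state law and the replay's state law by $O\big((sH+\ln|\mathcal M|)/m\big)$ at all times. Take a union bound over $x$. ∎

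### 4.3 Inflation and Deflation Upper Bounds

*Proof of Theorem 4.1.* For a $j$-ball $v$, set $q_v=q_{j-1}$ and $w_v=q_{j-1}-q_j\le q_v$. A *visit* is a pair $(v,t)$ with $x_t\in v$. The opening probability of $x_t$ is the sum of $w_v$ over the empty balls containing it. Fact 3.1 therefore gives
$$
\mathbb E[\bar K]=\mathbb E\sum_{(v,t)}w_v\,\bar e_{t-1}(v),
\qquad
\mathbb E[K^{\mathsf O}]=\mathbb E\sum_{(v,t)}w_v\,e_{t-1}(v).
\tag{1}
$$
Let $K_*\ge1$ be the smaller of these two numbers. Let $N_v$ be the number of visits to $v$, and put $\Phi=\mathbb E\sum_v\min\{1,q_vN_v\}$.

*A bound on $\Phi$.* Fix a run and a value of $j$. At most $K$ of the $j$-balls are nonempty at the end. In a ball $v$ that stays empty, every visit has opening probability at least $q_v$. So the $j$-balls contribute at most $K+\sum_ta_t$, whose expectation is $2\,\mathbb E[K]$. Hence
$$
\Phi\le2sK_*.
\tag{2}
$$

*Early and late visits.* Fix $L\ge1$. Call the first $\lceil L/q_v\rceil$ visits to $v$ *early* and the others *late*. The early visits to $v$ have total weight at most $(L+1)\min\{1,q_vN_v\}$.

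Let $\sigma_v$ be the time of visit number $\lceil L/q_v\rceil$, or $\infty$ if there is none. If $\sigma_v<\infty$, then $q_vN_v\ge1$. A run opens at most one center in $v$ while $v$ is empty. By Fact 3.1, the late visits to $v$ therefore contribute at most
$$
\mathbb E\big[\bar e_{\sigma_v}(v);\,\sigma_v<\infty\big]
\quad\text{and}\quad
\mathbb E\big[e_{\sigma_v}(v);\,\sigma_v<\infty\big]
\tag{3}
$$
to the two sums in (1).

With $L=1$, both sums are at most $3\Phi\le6sK_*$. This proves the second assertion.

For the first assertion take $L=H$. Then $e_{\sigma_v}(v)\le e^{-H}\le\gamma$, so $\bar e_{\sigma_v}(v)\le4\gamma$ on the event of Lemma 4.3. By (2) and (3), each late sum is at most $4\gamma\Phi+s/m=O(\gamma s)K_*$.

The expected total early weight is $W\le2H\Phi\le4sHK_*$. On the event of Lemma 4.3,
$$
|\bar e-e|\le2\sqrt{\gamma\min\{\bar e,e\}}+\gamma .
$$
On the complementary event we use the pathwise bound $2Hs|\mathcal M|$ on the early weight. By Cauchy–Schwarz and (1), the two early sums differ by at most
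$$
2\sqrt{\gamma WK_*}+\gamma W+\frac{2sH}{m}=O\big(\sqrt{\gamma sH}+\gamma sH\big)K_* .
$$
Since $\gamma sH=O(\xi)$, the theorem follows. ∎

## 5 The Ensemble Attack

**Theorem 5.1** (Ensemble attack). *There is an absolute constant $R_0$ with the following property. For all integers $R\ge R_0$ and $m\ge1$, there are a finite metric space of aspect ratio at most $R^{24R}$ and two deterministic generators with the count view. Each presents at most $mR^{48R}$ points, and for every copy $i$:*

- *the inflation generator gives $\mathbb E[K^i]\ge R^2$ and $\mathbb E[K^{\mathsf O}]\le2R$;*
- *the deflation generator gives $\mathbb E[K^{\mathsf O}]\ge R^2$ and $\mathbb E[K^i]\le2R$.*

The largest $R$ with $R^{24R}\le\Delta$ is $\Theta(\log\Delta/\log\log\Delta)$. Together with Fact 3.2, the theorem determines both gaps for every $m$. We assume throughout that $R$ is large and make no attempt to optimize constants.

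### 5.1 The Generator

**Scales and batches.** Set
$$
\theta=R^8,\qquad r_\lambda=\frac1{m\,\theta^{\lambda+1}},\qquad\eta=2R^{-4}.
$$
For a scale $r=r_\lambda$, the *batch* $(y,r)$ consists of $R^4/r$ consecutive requests at $y$. Whatever the past, it has two properties:

- **(B1)** A run at distance at least $r/2$ from $y$ opens $y$, except with probability $e^{-R^4/2}\le\eta$.
- **(B2)** A run at distance at most $r/\theta$ from $y$ opens $y$ with probability at most $R^4/\theta\le\eta$.

**The vote.** Let $J$ be the least odd integer with $J\ge10^4\ln R$. A *node* is a pair $v=(t,c)$ with $0\le c\le t<J$, representing $c$ heads in $t$ tests. Its successors are $v^+=(t+1,c+1)$ and $v^-=(t+1,c)$. A successor $(J,c')$ is replaced by the terminal YES if $c'>J/2$, and by the terminal NO otherwise.

There are $V=J(J+1)/2=O(\log^2R)$ nodes. Number them $1,\dots,V$ in order of nondecreasing $t$, and put $L=2V+1\le R-1$.

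**Layout.** Each location has a *level* in $\{0,\dots,L\}$; a larger level is *deeper*. Each location $y$ of level less than $L$ has an *exit length* $\phi(y)$, which is its distance to every deeper location.

- Level $0$ contains only the root $o$, with $\phi(o)=r_0$.
- Level $a=2k-1$ contains only the *rung* of node $k$, with exit length $r_a$. We identify a node with its rung.
- Level $a+1=2k$ contains $N=R^4/r_a$ *attempts* $u_1,\dots,u_N$, and one *reader* $w_T$ for each subset $T$ of the attempts. Attempts have exit length $r_{a+1}$ and readers have exit length $r_{a+1}/2$. Distances within the level are $r_{a+1}$, except that $d(w_T,u)=r_{a+1}/2$ for $u\in T$.
- Level $L$ is the *payout space*. It contains $z$, $y_{0,0}$, and $y_{j,i}$ for $1\le j\le R$ and $0\le i\le R+1$. Its distances are
$$
d(y_{j,i},z)=d(y_{j,i},y_{j',i'})=r_{L+j}\quad(j<j'),
\qquad
d(y_{j,i},y_{j,i'})=r_{L+j+1+i}\quad(i<i').
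$$

For inflation, set $\mathrm{YES}=y_{0,0}$ and $\mathrm{NO}=z$. For deflation, exchange them.

**Layout properties.** The *depth* of a run is the largest level at which it holds a center. The definitions give:

- **(P1)** Two locations whose levels are both at least $\lambda$ are within distance $r_\lambda$.
- **(P2)** If a run has depth $\lambda<L$, its distance to every deeper location is the least exit length of its level-$\lambda$ centers. This is $r_\lambda/2$ or $r_\lambda$.

**Claim 5.2.** *The layout is a metric of aspect ratio at most $R^{24R}$.*

*Proof.* The payout space is an ultrametric. Consider a triple whose least level is $\lambda<L$. If at least two of its points have level $\lambda$, all three sides lie in $[r_\lambda/2,r_\lambda]$. Otherwise two sides equal the same exit length, and the third is at most $r_{\lambda+1}$. The triangle inequality holds in both cases. All nonzero distances lie between $r_{L+2R+1}\ge r_0\theta^{-3R}$ and $r_0$. ∎

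**The generator.** Present $o$, which every run opens. Present the batch $((0,0),r_0)$. Then process the nodes in order. For a node $v$ with rung at level $a$, write $r=r_{a+1}$ and do the following.

1. *Tag.* Present each attempt of level $a+1$ once. Let $T$ be the set of attempts at which the total center count increased.
2. *Read.* Present $w_T$ exactly $1/r$ times.
3. *Branch.* Present $v^+$ exactly $1/r$ times.
4. *Clear.* Present the batch $(v^-,r)$.

After the last node comes the *payout*. For $j=1,\dots,R$, present in order:

- (a) the batch $(y_{j,0},\,r_{L+j-1})$;
- (b) the batch $(y_{j,R+1},\,r_{L+j})$;
- (c) the batches $(y_{j,i},\,r_{L+j+i})$ for $i=1,\dots,R$.

The only adaptive choices are the sets $T$, which the count view reveals. There are $O(R^2)$ blocks of requests, each of length at most $R^4/r_{3R}$. The stream therefore has at most $mR^{48R}$ points.

### 5.2 Analysis

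The first attempt that a run opens in Step 1 is its *tag*. We say that a run has a *mishap* if one of the following occurs, where $a$ is the rung level of the node being processed.

- **(M1)** A batch has the exceptional outcome in (B1) or (B2).
- **(M2)** The run starts Step 1 at depth $a$ and opens no attempt, or it opens an attempt while already at depth at least $a+1$.
- **(M3)** The run starts Step 3 at depth at least $a+2$ and opens $v^+$ in that step.
- **(M4)** The run is the replay, starts Step 1 at depth $a$, and gets a tag in $T$.

**Claim 5.3** (Mishaps). *Each run has a mishap with probability $O(R^{-2})$. Each run opens at most two attempts per node in expectation.*

*Proof.* Once a run has depth at least $a+1$, it opens each attempt with probability at most $r_{a+1}$, by (P1). Since $Nr_{a+1}=R^{-4}$, the second assertion follows. It holds conditionally on any history before Step 1.

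At a given node, (M2) has probability at most $e^{-R^4}+R^{-4}$. By (P1), (M3) has probability at most $r_{a+2}/r_{a+1}=1/\theta$.

For (M4), condition on the history before Step 1. The requests of that step are fixed, so the replay's tag is independent of $T$. The tag equals any given attempt with probability at most $r_a$, and $\mathbb E|T|\le2m$. Hence (M4) has probability at most $2mr_a\le2/\theta$.

There are $O(R^2)$ batches and nodes, and a union bound finishes the proof. ∎

**Claim 5.4** (The vote). *Except with probability $O(R^{-2})$, a given copy starts the payout with YES as its only center of level $L$. The same holds for the replay with NO.*

*Proof.* We first follow a run that has no mishap. We claim that, just before node $k$ is processed, either its deepest center is the rung of a node $k'\ge k$, or it holds exactly one center of level $L$, which is a terminal. The initial batch establishes this for $k=1$.

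Suppose the run is not at node $k$. Then its depth is at least $a+2$. By (P1), it opens at most the reader while node $k$ is processed, so its deepest center does not change.

Suppose the run is at node $k$, which we call $v$. It opens exactly one attempt and ends Step 2 at depth $a+1$. If it opens $v^+$ in Step 3, it opens nothing in Step 4, by (P1) and (B2). Otherwise it opens $v^-$ in Step 4, by (P2) and (B1). In both cases it moves to a successor of $v$. Say that it gets *heads* if it opens $v^+$ in Step 3.

We now compute the probability of heads, given the history through Step 1 and no mishap so far. Since $r\le1/100$,
$$
\alpha:=1-(1-r/2)^{1/r}\in[0.393,\,0.395],
\qquad
\beta:=1-(1-r)^{1/r}\in[0.632,\,0.634].
$$
By (P2), a run holding the reader gets heads with probability $\alpha$, and a run without it gets heads with probability $\beta$.

A copy's tag belongs to $T$, so the copy is at distance $r/2$ from the reader and opens it with probability $\alpha$. The replay's tag is outside $T$, so the replay opens the reader with probability $\beta$. The probability of heads is therefore
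$$
\alpha^2+(1-\alpha)\beta\ge0.53\quad\text{for a copy},
\qquad
\beta\alpha+(1-\beta)\beta\le0.49\quad\text{for the replay}.
$$

A run without mishaps takes $J$ tests and reaches the terminal given by their majority. Once a mishap occurs, replace the remaining test outcomes by independent coins with bias $0.53$ for a copy and $0.49$ for the replay. By the Azuma–Hoeffding inequality, the resulting majority is wrong with probability at most $e^{-2(0.01)^2J}\le R^{-2}$. Now add the bound of Claim 5.3. ∎

**Claim 5.5** (Payout). *Suppose a run starts the payout with a single center of level $L$ and has no mishap. It opens $R(R+1)$ centers during the payout if that center is $y_{0,0}$, and $R$ centers if it is $z$.*

*Proof.* Call the first kind of run *expensive* and the second *cheap*. Centers of level less than $L$ are farther than $r_L$ from the payout space. Fix $j$, and assume inductively that an expensive run does not hold $z$.

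In (a), an expensive run holds only payout locations with first index less than $j$. It is at distance at least $r_{L+j-1}$ and opens $y_{j,0}$. A cheap run is within $r_{L+j}$, through $z$, and does not.

In (b), the cheap run is at distance $r_{L+j}$ and opens $y_{j,R+1}$. The expensive run is within $r_{L+j+1}$, through $y_{j,0}$, and does not.

In batch $i$ of (c), the expensive run's nearest center is $y_{j,i-1}$, at distance $r_{L+j+i}$, so it opens $y_{j,i}$. The cheap run is within $r_{L+j+i+1}$, through $y_{j,R+1}$, and does not.

Thus each $j$ contributes $R+1$ openings to an expensive run and one to a cheap run. ∎

*Proof of Theorem 5.1.* By Claims 5.3–5.5, a run that is meant to reach $y_{0,0}$ opens at least $(1-O(R^{-2}))R(R+1)\ge R^2$ centers in expectation.

Now consider a run that is meant to reach $z$. Outside the payout space it opens the root and, per node, at most one rung, one reader and an expected two attempts. In the payout space it opens $R+1$ locations, except with probability $O(R^{-2})$, and never more than $O(R^2)$. Its expected count is at most $R+4V+O(1)\le2R$. ∎

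### 5.3 Extensions

The attack can be made to succeed on all copies simultaneously. It can also be carried out when only the currently smallest summary is published.

**Theorem 5.6** (High-probability form). *Let $R\ge R_0$, $m\ge1$ and $\delta>0$. There is a finite metric space of aspect ratio at most $R^{24R}$ on which deterministic generators achieve, respectively,*
$$
\min_iK^i\ge\tfrac R6\,C^{\mathsf O}
\qquad\text{and}\qquad
K^{\mathsf O}\ge\tfrac R6\max_iC^i
$$
*with probability at least $1-\delta$. This holds with the count view, and also with the leader view.*

Since $C\ge K$ in every run, these inequalities give both the cost and the count statements of Theorem 1.1.

*Proof for the count view.* Take $G$ copies of the layout without its root, and call them *regions*. Place them at distance $r_0$ from each other and from a common root $o$. This is a metric with the same aspect ratio.

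Present $o$ and run the attack in each region. Every run holds $o$, so centers in other regions never affect a distance. The regions' outcomes are therefore i.i.d., and they are bounded.

By Theorem 5.1 and Fact 3.1, a region gives each expensive run an expected count of at least $R^2-1$, and each cheap run an expected cost of at most $4R$. Fix $R$ and $m$ and let $G\to\infty$. With probability tending to one, every expensive run has $K\ge\frac56R^2G$ and every cheap run has $C\le5RG$. ∎

*Proof for the leader view.* Process the $G$ regions in lockstep. For each node, perform Step 1 in all regions, then conduct a *poll*, and then perform Steps 2–4 in all regions.

A poll uses $B=\lceil G^{4/5}\rceil$ fresh *decoy* locations, each at distance $r_0$ from every other location. Present each decoy repeatedly until the published index or center set changes. This happens exactly when the copy that was leader at the start of that decoy opens it. We say that this copy *leads* the decoy. Every other run opens the decoy with probability $p=1/(2-r_0)\le2/3$, the probability that one geometric variable is at most an independent one with the same parameter.

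After a poll, the generator forms each region's set $T$ from the center sets it has seen. These sets $T$ are correct if every copy has led a decoy in the poll. It therefore suffices to show that this holds in all $V$ polls for an idealized generator, which conducts the same polls but is told the correct sets. The real and idealized generators agree until the first poll in which some copy fails to lead.

For the idealized generator, decoys do not affect the regions. Put $\sigma=G^{3/5}$. At each poll, a copy's number of centers in the regions is a sum of $G$ bounded i.i.d. variables, whose law is the same for all copies. By Chebyshev's inequality, with probability $1-o(1)$ all these sums are within $\sigma$ of their common mean, at every poll.

Let $\Lambda_i$ be the number of decoys led by copy $i$ so far. After $\tau\le VB$ decoys, copy $i$ holds
$$
p\tau+(1-p)\Lambda_i+M_i(\tau)
$$
of them, where $M_i$ is a martingale with increments bounded by one. By Doob's inequality, all $|M_i|$ stay below $\sigma$ with probability $1-o(1)$.

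Assume both events hold. Whenever $i$ leads, it has the fewest centers, so $(1-p)(\Lambda_i-\Lambda_j)\le4\sigma$ for every $j$. Only the leader's counter increases. Hence $|\Lambda_i-\Lambda_j|\le12\sigma+1$ at all times.

In any poll, some copy leads at least $B/m$ decoys. If another copy led none, we would have $B/m\le24\sigma+2$, which is false for large $G$.

Finally, each decoy adds at most one center and at most one unit of expected routing cost to each run. The decoys therefore cost $o(G)$ in expectation. The estimates from the count view continue to hold with probability $1-o(1)$. ∎

**Remark 5.7** (Where the number of copies enters). The diameter of the layout is $f/(m\theta)$, which is what makes the tags distinct. The stream length and the size of the space also grow with $m$. The aspect ratio does not.

## 6 Attacks in Ultrametric and Euclidean Spaces

### 6.1 Ultrametrics

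An ultrametric has no readers, but it can use distance scales as tags. Only a limited number of copies can then be tagged, which explains the dependence on $m$ in Theorem 1.2.

**Theorem 6.1.** *For all large $R$ and all $m$, there is an ultrametric with $O(R^2)$ points, $O(R)$ distinct distances and aspect ratio at most $R^{24R}$ on which both gaps, under the full view, are*
$$
\Omega\Big(\min\Big\{R,\ \frac{R^2}{m\log^2R}\Big\}\Big).
$$
*Its distinct distances differ by factors of at least two.*

Taking $R=\Theta(s)$, and noting that both gaps are at least one, gives the lower bound in Theorem 1.2.

*Proof.* Keep the scales, nodes and payout of Section 5. Put $k=\lfloor R/(8V)\rfloor=\Theta(R/\log^2R)$.

**Layout.** After each rung, replace the level of attempts and readers by $6k$ levels containing one *slot* each. Every location of level $\lambda<L$ now has exit length $r_\lambda$, and $L=V(6k+1)+1\le R-1$. The space is an ultrametric with the stated parameters.

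**Entry.** Let $p=\min\{1,k/(10m)\}$. After $o$, present the first rung $\lfloor p/r_0\rfloor$ times. A run that opens it is an *entrant*. Each run enters independently, with probability in $[p/3,p]$.

If more than $0.4k$ copies enter, halt. Otherwise present the batch $(z,r_0)$. Without a mishap, it sends the non-entrants to $z$ and leaves the entrants at the first rung.

**Processing a node.** Let $v$ have its rung at level $a$. Present its slots in order, each $\lfloor1/(kr_a)\rfloor$ times. A run's tag is the first of these slots that it opens. Let $T$ be the set of tags of the entrant copies, so that $|T|\le0.4k$.

Next present the batch $(v^-,r_a)$. Then, for $j=1,\dots,6k$, present $(v^+,r_{a+j})$ if slot $j$ is in $T$, and $(v^-,r_{a+j})$ otherwise. After the last node, run the payout.

**Analysis.** A mishap now means either (M1), or opening a slot of the current node while already at depth at least $a+1$. The latter has probability at most $6/\theta$ per node. So a run has a mishap with probability $O(R^{-2})$, conditionally on the entry outcomes.

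Consider a run without mishaps. By (P1), (P2), (B1) and (B2), if it is at $v$, it moves to $v^+$ when it has a tag in $T$ and to $v^-$ otherwise. If it is deeper than the slots of $v$, it opens nothing.

Until it is tagged, a run at $v$ opens each slot with probability in $[1/(3k),1/k]$. An entrant copy therefore gets a tag in $T$ with probability at least $1-e^{-2}>0.53$. The replay's tag is conditionally independent of $T$, and lies in $T$ with probability at most $|T|/k\le0.4$. As in Claim 5.4, an entrant reaches its intended terminal except with probability $O(R^{-2})$.

A run that is meant to be cheap opens at most $L+R+O(1)\le3R$ centers in expectation, whether or not it enters.

Now fix a run that is meant to be expensive. The other copies include at most $pm\le k/10$ entrants in expectation. By Markov's inequality, with probability at least $p/6$ the run enters and the generator does not halt. By Claim 5.5, its expected count is at least $pR^2/7$. Both gaps are thus at least $pR/21$. ∎

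### 6.2 Euclidean Spaces

Here we wait for a coincidence among all copies, and then reuse it often enough to pay for the wait.

**Proposition 6.2.** *Let $d(x,y)=\|x-y\|_2^p$ with $p\in\{1,2\}$, and put $a=2^{p/2}$. For all large $R$ and all $m$, there is a finite Euclidean configuration of aspect ratio $R^{O(R)}$ on which both gaps, under the count view, are $\Omega(R^{1-1/a})$. Its dimension depends on $m$ and $R$, but the implied constants do not.*

*Proof.* Use the batches of Section 5 with $r_\lambda=\theta^{-\lambda-1}$. Let $N$ be chosen below, and put $G=N+1$. With all the vectors $e$ orthonormal, define $o=0$ and
$$
z_k=r_0^{1/p}e_k,\qquad
t_{k,g}=z_k+r_1^{1/p}e_{k,g},\qquad
y_{k,g,i}=t_{k,g}+r_{i+1}^{1/p}e_{k,g,i}
$$
for $k\le N$, $g\le G$ and $i\le R$. All nonzero distances lie between $r_{R+1}$ and $O(r_0)$.

**Selection.** Present $o$, and then try $z_1,z_2,\dots$ in order.

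- For inflation, present $z_k$ exactly $\theta/R$ times, and select it if all copies open it.
- For deflation, present the batch $(z_k,r_0)$, and select $z_k$ if no copy opens it.

The nearest center to a new $z_k$ is always $o$, so the trials are independent across runs and across $k$. Each trial has a positive selection probability. Choose $N$ so that some $z_k$ is selected with probability at least $1/2$, and halt if none is.

Given a selection, the replay's status at $z_k$ (holding it or not) agrees with that of the copies with probability at most $1/R$.

**Payout.** For each $g$, present $t_{k,g}$ exactly $n=\lceil\ln R/(ar_1)\rceil$ times. Then present the batches $(y_{k,g,i},r_i)$ for $i=1,\dots,R$.

A run holding $z_k$ is at distance exactly $r_1$ from $t_{k,g}$. It misses $t_{k,g}$ with probability $(1-r_1)^n\ge R^{-1/a}/2$. A run without $z_k$ is at distance at least $ar_1$, and misses it with probability at most $1/R$.

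A run that misses $t_{k,g}$ is at distance at least $r_i$ from $y_{k,g,i}$ when that batch starts. A run holding $t_{k,g}$ is within $r_{i+1}$. By (B1) and (B2), for each $g$ a holder of $z_k$ opens at least $R^{1-1/a}/3$ centers in expectation. A non-holder opens at most $2+R\eta\le3$ in expectation, and no run opens more than $R+1$.

A run that is meant to hold $z_k$ therefore has expected count $\Omega(GR^{1-1/a})$. A run that is meant not to hold it has expected count at most $N+1+G\big(3+(R+1)/R\big)\le6G$. ∎

## 7 Discussion and Open Problems

**Low dimension.** The attack of Section 5 needs balls that pick out arbitrary subsets of a large set. The guarantee of Section 4 needs the distance from a location to the centers to be a Markov chain with few states. Neither condition holds on the line, where the single-copy attacks of [CGMS26] take place.

**Open Problem 7.1.** Do $\mathrm{polylog}(\Delta)$ copies give a constant gap on the line, or in spaces of constant doubling dimension?

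**High-dimensional Euclidean space.** Proposition 6.2 rules out a constant gap for any number of copies, but it does not match Fact 3.2.

**Open Problem 7.2.** What is the Euclidean gap, as a function of $\Delta$, when $m$ and the dimension are unrestricted?

**Hiding the copies.** Our attacks use exact information about the ensemble. General robustification methods deliberately limit such information, by switching between hidden copies [BJWY22] or by aggregating them with differential privacy [HKM+20]. Theorem 1.1 does not cover those methods. It shows that in general metrics, a robustification by repetition must restrict its output beyond publishing the exact average count or the currently smallest summary.
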